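# A Short Proof of the Dyn–Ferguson Convergence Theorem for Constrained Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyn and Ferguson showed that a splitting $A=B-C$ gives a convergent iteration for minimizing a quadratic functional with Hessian $A$ under linear constraints $E^Tx=s$. They assume that $A$ is symmetric nonnegative definite, $E$ has full column rank, $A$ and $E^T$ share no nonzero null vector, $B$ is nonsingular, and $A+C+C^T$ is positive definite. We prove their theorem by comparing the moduli of two complex numbers. This one comparison shows that the problem is uniquely solvable, that the iteration is well-defined, and that it converges. The proof does not use the nonsingularity of $B$, and it uses positivity only on the null space of $E^T$.

**AMS Subject Classification:** 65F10, 90C20

**Key Words:** Equality constraints, Saddle point systems, Matrix splittings, Matrix pencils.

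## SIGNIFICANCE AND EXPLANATION

Three things must be checked for a stationary iteration: the system has a unique solution, each step can be carried out, and the errors die away. For constrained minimization the system is indefinite, and the three are usually checked separately. Here they are read off from the nonsingularity of one matrix, depending on a parameter $t$, throughout the disk $|t|\le1$. That nonsingularity takes a few lines to prove.

## §1. Introduction

This paper concerns the iterative solution of the following problem, in which all data are real.

**Problem 1:** Minimize $f(x)=\frac12x^TAx-x^Tr$ over the real $n$-vectors $x$ with $E^Tx=s$.

The $n\times n$ matrix $A$ is symmetric, and $E$ is $n\times m$. Introducing Lagrange multipliers leads to a second problem.

**Problem 2:** Determine a solution $(x_*,\lambda_*)$ of

$$
\begin{bmatrix}A&E\\E^T&0\end{bmatrix}
\begin{bmatrix}x\\ \lambda\end{bmatrix}
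=\begin{bmatrix}r\\ s\end{bmatrix}.
$$

Theorem 3.1 of [Dyn, Ferguson] gives conditions under which a splitting $A=B-C$ yields a convergent scheme for these problems. In section 2 we recall the scheme. In section 3 we prove that theorem at full strength, using none of the auxiliary results of its authors. Section 4 applies the argument to a smoothing problem, including a case in which their hypotheses fail.

The original proof has four parts. The theory of quadratic programming is cited to show that Problem 2 is uniquely solvable. A block factorization and an analysis of $E^TB^{-1}E$ show that the scheme is well-defined. The identity

$$
(1-|\mu|^2)\,u^HAu=|1-\mu|^2\,u^H(A+C+C^T)u
$$

is derived for each nonzero eigenvalue $\mu$ of the iteration matrix, $u$ being the first block of an eigenvector. Finally the case $\mu=1$, about which the identity says nothing, is excluded separately.

Two other routes can be assembled from standard tools. One is to pass to the null space of $E^T$, as is done for constraint preconditioners in [Keller, Gould, Wathen], and then apply the unconstrained theorem of Householder and John (see [Fawzi]). The usual proof of that theorem rests on the same identity and has the same exceptional case. The other is the classical descent argument, used for inequality constraints in [Mangasarian]. It needs the nonsingularity of two block matrices, a formula for the decrease of $f$, and a limiting argument for the iterates and the multipliers.

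The proof below consists of the nonsingularity argument alone. Each of the routes above already needs such an argument, and we show that it proves the whole theorem once a parameter is inserted. No energy identity, Schur complement, null space basis or exceptional eigenvalue remains.

The ingredients are old. Proving convergence by showing that a pencil is nonsingular is a familiar device for diagonally dominant matrices; see [Bagnara] and [Fawzi]. Comparing the moduli of two quadratic forms is familiar from textbook proofs that SOR converges for positive definite matrices. The real segment $0\le t\le 1$ of our pencil is used in [Wathen] to obtain a necessary condition for the convergence of symmetric splittings. What we add is the observation that one such comparison, made on the closed disk for the constrained system, does the work of all four parts of the original proof.

## §2. Preliminaries

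Given a real splitting $A=B-C$, put

$$
M=\begin{bmatrix}B&E\\E^T&0\end{bmatrix},\qquad
N=\begin{bmatrix}C&0\\0&0\end{bmatrix},\qquad
z_k=\begin{bmatrix}x_k\\ \lambda_k\end{bmatrix},\qquad
b=\begin{bmatrix}r\\ s\end{bmatrix}.
$$

Problem 2 is then $(M-N)z=b$, and the scheme of [Dyn, Ferguson] is

$$
Mz_k=Nz_{k-1}+b,\qquad k=1,2,3,\dots \tag{1}
$$

The scheme is *well-defined* if $M$ is nonsingular. It is *convergent* if Problem 2 has a unique solution $z_*$ and $z_k\to z_*$ for every $z_0$.

We write $u^H$ for the conjugate transpose of $u$. If $S$ is real symmetric and $p,q$ are real, then $(p+iq)^HS(p+iq)=p^TSp+q^TSq$. So if the quadratic form of $S$ is positive on the nonzero real null vectors of $E^T$, it is positive on the nonzero complex ones too.

Like the original proof, ours uses the fact that the powers of a matrix tend to zero when its eigenvalues have modulus less than one. We record this standard fact in the form we need.

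**Lemma 2.1:** If $T$ is a square matrix and $I-tT$ is nonsingular for all complex $t$ with $|t|\le1$, then $T^k\to0$.

**Proof:** The entries of $(I-tT)^{-1}$ are rational functions with no pole in the closed unit disk. Its Taylor series $\sum_k t^kT^k$ therefore has radius of convergence greater than one, and so converges at $t=1$. ∎

## §3. Convergence of the Iterative Schemes

**Theorem 3.1** (Dyn and Ferguson)**:** Suppose that

- (a) $A$ is real, symmetric and nonnegative definite,
- (b) $E$ is real and its columns are linearly independent,
- (c) $Au=0$ and $E^Tu=0$ together imply $u=0$,
- (d) $A=B-C$,
- (e) $B$ is real and nonsingular, and
- (f) $A+C+C^T$ is positive definite.

Then scheme (1) is well-defined and convergent.

**Proof:** We claim that $M-tN$ is nonsingular for every complex $t$ with $|t|\le1$. Let $(u,v)$ be a complex null vector, so that

$$
(B-tC)u+Ev=0,\qquad E^Tu=0 .
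$$

Put $\beta=u^HBu$ and $\gamma=u^HCu$. Since $u^HE=0$, multiplying the first equation by $u^H$ gives $\beta=t\gamma$. Hence $|\beta|\le|\gamma|$.

Suppose $u\ne0$. Then $Au\neq0$ by (c), so (a), (d) and (f) give

$$
\beta-\gamma=u^HAu>0,\qquad
\operatorname{Re}(\beta+\gamma)=u^H(A+C+C^T)u>0. \tag{2}
$$

Thus $\operatorname{Im}\beta=\operatorname{Im}\gamma$ and $\operatorname{Re}\beta>|\operatorname{Re}\gamma|$, so $|\beta|>|\gamma|$, a contradiction. Therefore $u=0$. Then $Ev=0$, and $v=0$ by (b). This proves the claim.

Taking $t=0$ shows that the scheme is well-defined. Taking $t=1$ shows that Problem 2 has a unique solution $z_*$. With $T=M^{-1}N$, the matrix $I-tT=M^{-1}(M-tN)$ is nonsingular for $|t|\le1$, so $z_k-z_*=T^k(z_0-z_*)\to0$ by Lemma 2.1. ∎

The limit $x_*$ is also the unique solution of Problem 1. Any other feasible point is $x_*+u$ with $u\ne0$ and $E^Tu=0$. Since $Ax_*-r=-E\lambda_*$,

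$$
f(x_*+u)-f(x_*)=-u^TE\lambda_*+\tfrac12u^TAu=\tfrac12u^TAu>0 .
$$

The proof of the theorem uses less than was assumed.

**Corollary 3.2:** Let $A=B-C$ be a real splitting of a real symmetric matrix, and let $E$ satisfy (b). Suppose that

- (g) $u^TAu>0$ and $u^T(A+C+C^T)u>0$ for every real $u\neq0$ with $E^Tu=0$.

Then scheme (1) is well-defined and convergent.

**Proof:** The proof of Theorem 3.1 never inverts $B$. It uses (a), (c) and (f) only to obtain (2) for a nonzero null vector of $E^T$, and there (2) follows from (g). ∎

## §4. Application of the Iterative Scheme

The motivating example in [Dyn, Ferguson] is the recovery of a smooth surface from its integrals over subregions. We consider a discrete model of it.

Take a connected graph on $n\ge2$ vertices, colored red and black so that every edge joins vertices of different colors. A rectangular grid is an example. We minimize

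$$
f(x)=\tfrac12\sum_{\text{edges }\{i,j\}}(x_i-x_j)^2,
$$

with the sum of the $x_i$ prescribed over each of $m\ge1$ disjoint nonempty sets of vertices $\Omega_1,\dots,\Omega_m$.

Here $A=D-W$, where $D$ is the diagonal matrix of degrees and $W$ is the adjacency matrix. The columns of $E$ are the indicator vectors of the sets $\Omega_j$. The null vectors of $A$ are the constant vectors, so (a), (b) and (c) hold.

Write $W=L+L^T$ with $L$ strictly lower triangular. The SOR choice $B=\omega^{-1}D-L$ gives $A+C+C^T=(2/\omega-1)D$. As in [Dyn, Ferguson], Theorem 3.1 then gives convergence for $0<\omega<2$. In particular, Problem 2 has a unique solution $(x_*,\lambda_*)$.

For the unrelaxed Jacobi choice $B=D$, $C=W$ we have instead

$$
u^T(A+C+C^T)u=\sum_{\text{edges }\{i,j\}}(u_i+u_j)^2 .
$$

This vanishes exactly on the multiples of the vector $\sigma$ that equals $1$ at red vertices and $-1$ at black ones. So (f) fails, but Corollary 3.2 still applies in every case in which the scheme converges.

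**Corollary 4.1:** For this problem, scheme (1) with $B=D$ and $C=W$ is well-defined and convergent if and only if some $\Omega_j$ contains unequal numbers of red and black vertices.

**Proof:** The condition says that $E^T\sigma\ne0$. If it holds, then (g) holds and Corollary 3.2 applies. If $E^T\sigma=0$, then, because $W\sigma=-D\sigma$, the nonconvergent sequence $(x_*+(-1)^k\sigma,\ \lambda_*)$ satisfies (1). ∎
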